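# Tight Bounds on the Parse Forests of Regular Unification Grammars with Cursors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trautwein proved that a fixed regular grammar, annotated with path equations, can have an NP-hard recognition problem. His rules pass on two values: a shared store, and one cursor that descends into the store and can be reset. We determine how large the packed parse forests of a fixed grammar of this kind must be in the worst case. For sentences of length $n$ the answer is $2^{\Theta(n\log\log n/\log n)}$, whereas Trautwein's own grammar needs only $2^{O(n/\log n)}$.

If the cursor is confined to a regular set of paths of polynomial growth of degree $k\ge1$, the answer is $2^{\Theta((n\log n)^{k/(k+1)})}$. With two cursors it is $2^{\Theta(n)}$, even when the store is a list. The upper bounds are attained by deterministic parsing algorithms. The lower bounds use no complexity assumption. They hold for packed forests and for tabular recognizers, and are not claimed for arbitrary recognition algorithms.

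## 1 Introduction

Trautwein (1995) showed that two easy components can make a hard unification grammar. He combined a regular grammar with a feature theory that is decidable in quadratic time, and reduced Satisfiability to the recognition problem of the result. Related NP-hardness results were known for indexed and tree transducer languages (Rounds 1973) and for Lexical-Functional Grammar (Berwick 1982). Torenvliet and Trautwein (1995) studied the generative capacity of regular unification grammars further.

Within NP, the completeness of Trautwein's example cannot be improved. It does not tell us, however, how much work such a grammar can force on a parser, or whether his grammar is the worst of its kind. We will answer both questions for parsers that return all analyses of a sentence in a packed forest.

Context-free grammars have forests of cubic size (Billot and Lang 1989). Packing is also the usual way to handle ambiguity in unification grammars (Maxwell and Kaplan 1996; Miyao and Tsujii 2008), where it can become exponential. Unconditional lower bounds for such representations come from circuit complexity. Bova, Capelli, Mengel and Slivovsky (2014) prove a bound $2^{\Omega(m)}$ for decomposable circuits that represent certain formulas with $m$ variables. With binary indices these formulas occupy $n=\Theta(m\log m)$ symbols, so the bound is $2^{\Omega(n/\log n)}$ in the length of the input. We will see that Trautwein's grammar never needs more than $2^{O(n/\log n)}$.

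His rule format allows more. First, we will construct a grammar with the same attributes, constants and kinds of equations whose forests need size $2^{\Omega(n\log\log n/\log n)}$. Second, we will show that every grammar in the format can be parsed in time $2^{O(n\log\log n/\log n)}$. These two results are one entry of a complete classification. Table 1 gives the logarithm of the worst-case forest size, for each prefix-closed regular set of paths on which the cursors may move.

| Number of paths of length at most $r$ | One cursor | Two or more cursors |
|---|---|---|
| $\Theta(r)$, as in a list | $\Theta(\sqrt{n\log n})$ | $\Theta(n)$ |
| $\Theta(r^k)$, as in lists nested $k$ deep | $\Theta((n\log n)^{k/(k+1)})$ | $\Theta(n)$ |
| $2^{\Theta(r)}$, as in Trautwein's grammar | $\Theta(n\log\log n/\log n)$ | $\Theta(n)$ |

*Table 1: The exponent of the worst fixed grammar in each class.*

The one-cursor lower bounds rest on one observation. When the cursor is reset, the grammar seems to remember only a nonterminal. But it can also give the cursor a head start, and measure that head start at the end of the next descent. A descent of length $\ell$ can thus carry $\Theta(\log\ell)$ bits from one place in the store to another. The upper bound shows that nothing more can be gained.

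Section 2 fixes the terminology. Section 3 defines cursor grammars and states the theorem. Section 4 constructs the hard grammars and proves the lower bounds. Section 5 gives the matching algorithm, and Section 6 concludes.

## 2 Preliminaries

Logarithms have base 2. Grammars are fixed, so hidden constants may depend on them.

**Feature theory.** We use conjunctions of path equations, as in Smolka (1992) and Trautwein (1995). A path is a string of attributes, and $x.p$ is the node reached from $x$ by following $p$ from left to right. An equation has the form $x.p\doteq y.q$ or $x.p\doteq\alpha$, where $\alpha$ is a constant. A set of equations is *consistent* if it holds in some acyclic feature graph. In such a graph each node has at most one edge for each attribute, and different constants are different nodes without outgoing edges.

**Forests.** A *forest* consists of a root node and finitely many productions $X\to Y_1\cdots Y_h$ with $h\ge0$. Here $X$ is a node, and each $Y_i$ is a node or a leaf. We read a forest as a context-free grammar in which order is ignored: it *denotes* the multisets of leaves of its finite derivation trees. Its *size* is the sum of $h+1$ over all productions.

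This definition is generous. Nodes need not correspond to constituents or to contiguous substrings, and an analysis may be derived several times. For instance, an arithmetic circuit without subtraction or negative constants is a forest for its monomials.

Two simple properties will be used.

- By splitting long productions we can achieve $h\le2$, with no more nodes than the original size.
- If each edge of a directed graph carries at most one leaf, then the paths between two given vertices are denoted by a forest whose size is linear in that of the graph.

**Expanders.** We need two published results.

**Fact 2.1** (Bollobás 1988). *There is a $\gamma>0$ such that for every large even $N$ there is a 3-regular graph on $N$ vertices in which every set $A$ of at most $N/2$ vertices is left by at least $\gamma|A|$ edges.*

**Fact 2.2** (Bourgain and Yehudayoff 2013). *There are $\Delta$ and $\gamma>0$ such that for every large $N$ there are strictly increasing partial maps $\psi_0,\dots,\psi_{\Delta-1}$ from $\{0,\dots,N-1\}$ to itself with $|\bigcup_i\psi_i(A)|\ge(1+\gamma)|A|$ whenever $|A|\le N/2$.*

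## 3 Cursor grammars

In this section we isolate the format of Trautwein's rules. We then classify the shapes that the store can have, and state our result.

**The grammars formally.** A grammar with $c$ cursors uses the attributes $\mathrm{ASSIGN},\mathrm{NEW}_1,\dots,\mathrm{NEW}_c,\mathrm V$, and a finite set $\Pi$ of further attributes. In a rule, $x_0$ belongs to the left-hand side and $x_1$ to the nonterminal on the right.

**Definition 3.1.** A *cursor grammar* has rules $A\to aB$ and $A\to a$, where $a$ is a terminal. Each rule $A\to aB$ has the equation $x_1.\mathrm{ASSIGN}\doteq x_0.\mathrm{ASSIGN}$. For each cursor $j$ it also has exactly one of the following:

- a *move* $x_1.\mathrm{NEW}_j\doteq x_0.\mathrm{NEW}_j\,p$, where $p\in\Pi^*$ may be empty;
- a *reset* $x_1.\mathrm{NEW}_j\doteq x_0.\mathrm{ASSIGN}$.

Any rule may in addition have *cursor tests* $x_0.\mathrm{NEW}_j\mathrm V\doteq\alpha$ and *root tests* $x_0.\mathrm{ASSIGN}\,\mathrm V\doteq\alpha$. The variable $x$ at the top of a derivation satisfies $x.\mathrm{NEW}_j\doteq x.\mathrm{ASSIGN}$ for all $j$.

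The rules without their equations form the *backbone*. A *parse* of $w=w_1\cdots w_n$ is a backbone derivation $\rho_1,\dots,\rho_n$ of $w$ whose equations are consistent. We identify it with the set of leaves $\{(1,\rho_1),\dots,(n,\rho_n)\}$.

Along a backbone derivation each cursor has a *position* in $\Pi^*$. The position starts as $\epsilon$, a move appends $p$ to it, and a reset makes it $\epsilon$ again. A test assigns a constant to the position of a cursor, or to $\epsilon$.

**Fact 3.2.** *A backbone derivation is a parse if, and only if, no two of its tests assign different constants to the same position.*

*Proof.* The equations give all $\mathrm{ASSIGN}$ attributes one value $o$, the *store*. A cursor at position $p$ has the value $o.p$, so the condition is necessary.

If the condition holds, take the tree of all prefixes of positions, with the required $\mathrm V$-edge at each tested position. For each occurrence of a nonterminal add a new node with its $\mathrm{ASSIGN}$ and $\mathrm{NEW}_j$ edges. This acyclic graph satisfies the equations. ∎

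A *forest for $w$* denotes exactly the parses of $w$. Let $F_G(n)$ be the least number such that every string of length at most $n$ has a forest of at most that size.

We also use a measure that depends only on the language. A *table for length $n$* is a forest that denotes exactly the sets $\{(1,w_1),\dots,(n,w_n)\}$ with $w\in L(G)$. It is a recognizer whose items and inference steps are fixed in advance, the input supplying only the axioms. The CKY algorithm is an example. Let $T_G(n)$ be the least number such that every length up to $n$ has a table of at most that size.

**Example.** Trautwein's grammar reads a formula whose variables have binary indices, and selects one literal in each clause. It resets the cursor, moves it along the index of that literal, and tests for $+$ or $-$. At the end of the string it makes one root test.

Merge its two chain rules and its $\epsilon$-rule into the preceding rules, and reset the cursor wherever it was left unspecified. This gives a one-cursor grammar $G_{\rm SAT}$ with $\Pi=\{0,1\}$. The parses of nonempty strings correspond one-to-one to the original ones.

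**Fact 3.3.** $F_{G_{\rm SAT}}(n)\le2^{O(n/\log n)}$.

*Proof.* A string of length $n$ contains $O(n/\log n)$ different indices: at most $2\sqrt n$ of length up to $\frac12\log n$, and at most $2n/\log n$ longer ones. Only these positions and $\epsilon$ are tested. Fix a sign for each of them.

The derivations that agree with these signs are the paths of a graph whose vertices record a place in the string, a nonterminal and a prefix of an index. This graph has polynomial size. Take the union over all choices of signs. ∎

**The shape of the store.** Let $P\subseteq\Pi^*$ be a nonempty, prefix-closed regular set. A grammar *stays in $P$* if all cursor positions in all backbone derivations belong to $P$. Let $g_P(r)$ be the number of paths in $P$ of length at most $r$.

If $P$ is finite, a finite automaton can keep track of the store and the cursors, and forests have size $O(n)$. We therefore assume that $P$ is infinite.

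For $k=1,2,\dots,\infty$, let $B_k$ be the set of binary strings with fewer than $k$ ones. Thus $B_1=0^*$ and $B_\infty=\{0,1\}^*$. The next lemma is the familiar classification of regular sets by growth (see Szilard, Yu, Zhang and Shallit 1992), in the form that we need.

**Lemma 3.4.** *Either $g_P(r)=\Theta(r^k)$ for an integer $k\ge1$, or $g_P(r)=2^{\Theta(r)}$, in which case we put $k=\infty$. Moreover, there is an injection $e:B_k\to P$ with $e(\epsilon)=\epsilon$ and $e(sf)=e(s)\,p$ for $sf\in B_k$, $f\in\{0,1\}$. Here $p$ depends only on $f$, on whether $s$ is empty and, for finite $k$, on the number of ones in $s$.*

*Proof.* Take a partial deterministic automaton for $P$ in which all states are reachable and accepting.

Suppose that some state has two outgoing edges within its strongly connected component. Complete them to loops $v_0$ and $v_1$, which begin with different letters, and let $u_0$ lead to the state. Then $e(f_1\cdots f_j)=u_0v_{f_1}\cdots v_{f_j}$ is injective, and the growth is exponential.

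Otherwise every component with an edge is a simple cycle. Let $k$ be the largest number of cycles that one path meets. Up to finitely many choices, a path is determined by the number of steps that it spends in each cycle. Hence $g_P(r)=O(r^k)$.

Choose states $q_1,\dots,q_k$ in $k$ successive cycles. Let $v_i$ be the cycle at $q_i$, let $u_0$ lead to $q_1$, and let $u_i$ lead from $q_i$ to $q_{i+1}$. Put
$$e(0^{a_1}1\cdots1\,0^{a_j})=u_0v_1^{a_1}u_1\cdots u_{j-1}v_j^{a_j}.$$
The state reached determines $j$, and the number of steps in the $i$-th cycle then determines $a_i$. So $e$ is injective, and $g_P(r)=\Omega(r^k)$.

In both cases we finally change $e(\epsilon)$ from $u_0$ to $\epsilon$. All other images are nonempty, so $e$ remains injective. ∎

We call $k$ the *rank* of $P$.

**Theorem 3.5.** *Let $P$ be an infinite prefix-closed regular set of rank $k$, and let $c\ge1$. Put*
$$E(n)=\begin{cases}(n\log n)^{k/(k+1)}&\text{if }c=1\text{ and }k<\infty,\\ n\log\log n/\log n&\text{if }c=1\text{ and }k=\infty,\\ n&\text{if }c\ge2.\end{cases}$$
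*Among the grammars with $c$ cursors that stay in $P$:*

1. *Some grammar has $F_G(n)\ge2^{\Omega(E(n))}$, and some grammar has $T_G(n)\ge2^{\Omega(E(n))}$, for all large $n$.*
2. *Every grammar has $F_G(n),T_G(n)\le2^{O(E(n))}$. Forests can be built, and recognition decided, in deterministic time $2^{O(E(n))}$.*

## 4 Lower bounds

We will first present a regular grammar that selects instructions, and then add equations that execute them. Next we give a condition under which a string needs a large forest. Finally we construct short strings that meet the condition.

### 4.1 A fixed regular backbone

The *instructions* are $0$, $1$, $\uparrow$, $+$ and $-$. With several cursors there is one copy of each instruction for every cursor, marked by a subscript.

If $\alpha_1,\dots,\alpha_h$ are strings of instructions, the *clause* $[\alpha_1\mid\cdots\mid\alpha_h]$ is the string $\sharp\vee\alpha_1\cdots\vee\alpha_h$. The $\alpha_i$ are its *alternatives*. We omit the brackets when $h=1$. A *program* is a sequence of clauses followed by an end marker $\dashv$, which we also omit.

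| Left-hand side | Right-hand sides |
|---|---|
| $S$ | $\sharp F,\quad \sigma S,\quad \dashv$ |
| $F$ | $\sigma F,\quad \vee T$ |
| $T$ | $\iota T,\quad \vee S,\quad \sharp F,\quad \dashv$ |

*Table 2: The backbone, with start symbol $S$. Here $\iota$ is any instruction, and $\sigma$ is any instruction or $\vee$.*

Every $\sharp$ leads to $F$, and $F$ can read neither $\sharp$ nor $\dashv$. Hence a derivation of a program uses $F\to\vee T$ exactly once in each clause. The derivations correspond one-to-one to the *selections* of one alternative in every clause. The rules $T\to\iota T$ read exactly the selected instructions.

### 4.2 Adding the equations

The instructions $0$ and $1$ append a bit to the position of the cursor, and $\uparrow$ resets it. The instructions $+$ and $-$ assign that sign to the current position. A *run in $B_k$* is a selection whose instructions, executed in order, keep the cursors in $B_k$ and never assign both signs to one position. A cursor keeps its position from one clause to the next.

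**Example.** The program $\uparrow[+\mid0+]\uparrow-$ has two selections. The first assigns both signs to $\epsilon$. The second assigns $+$ to $0$ and $-$ to $\epsilon$, and is the only run.

**Lemma 4.1.** *If $P$ has rank $k$, there is a grammar $G_{P,c}$ with $c$ cursors that stays in $P$, and whose parses of a program correspond one-to-one to its runs in $B_k$.*

*Proof.* Represent a position $s\in B_k$ by the path $e(s)$ of Lemma 3.4. Refine the nonterminals of Table 2 so that they record, for each cursor, whether $s$ is empty and, if $k$ is finite, how many ones it has. This information is updated deterministically.

A rule $T\to\iota T$ gets the move, reset or test that $\iota$ calls for. It is omitted if it would leave $B_k$. All other moves are empty, and there are no other tests. Since $e$ is injective, the claim follows from Fact 3.2. ∎

For $P=\{0,1\}^*$ and $c=1$ we take the identity for $e$, and no refinement is needed. This grammar has three nonterminals, and exactly the attributes and constants of Trautwein's grammar.

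### 4.3 Programs with large forests

The following is the usual exchange argument for monotone and decomposable circuits (Hyafil 1979; Valiant 1980). Its combination with expanders follows Bova et al. (2014, 2016).

**Lemma 4.2.** *Let $H$ be a graph on $N\ge3$ vertices, possibly with loops and parallel edges, in which every set of between $N/3$ and $2N/3$ vertices is left by at least $\kappa$ edges. Let $w$ be a program with a separate clause $C_u$ for each vertex $u$, whose alternatives correspond to the labellings of the edges at $u$ with $q$ labels.*

*Suppose that a selection in these clauses extends to a run if, and only if, it agrees at the two ends of every edge. Then every forest for $w$ under $G_{P,c}$ has size at least $q^\kappa$.*

*Proof.* Split the productions so that $h\le2$. It suffices to find $q^\kappa$ different nodes. Call a leaf a *mark* if it records a rule of the form $F\to\vee T$ in one of the clauses $C_u$. Every parse has exactly one mark for each vertex, and this mark determines the labels selected there.

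For each labelling $\lambda$ of all edges, choose a derivation tree of a parse that selects $\lambda$. Walk down from the root, always to a child with the most marks below it, until at most $2N/3$ marks remain. More than $N/3$ marks then remain, so we are at a node $X_\lambda$ and not at a leaf. Let $A_\lambda$ be the set of vertices whose marks lie below it.

Suppose $X_\lambda=X_\mu$. In the tree for $\lambda$, replace the subtree at this node by the one for $\mu$. The result is a derivation tree of the forest, so its leaves form a parse. This parse has one mark for each vertex, so $A_\lambda=A_\mu$. It agrees at the two ends of every edge, so $\lambda$ and $\mu$ coincide on all edges that leave $A_\lambda$.

Hence one node serves at most a fraction $q^{-\kappa}$ of the labellings. ∎

### 4.4 The reduction from constraint satisfaction

A *constraint system* has variables with values in $\{0,\dots,d-1\}$, and constraints $(u,v,R)$. Such a constraint requires the pair of values of $u$ and $v$ to lie in the nonempty relation $R$. We will check a constraint with a single cursor and only two descents into the store.

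Fix the rank $k$ and integers $\ell,b\ge1$ and $d\ge2$. Let $Z=B_k\cap\{0,1\}^\ell$ be the set of *branches*. The variables will be the $m=b|Z|$ pairs $(z,j)$ with $z\in Z$ and $0\le j<b$.

**Lemma 4.3.** *For each system of $m'$ constraints on these variables there is a one-cursor program whose runs in $B_k$ correspond one-to-one to the solutions. The value of each variable is selected in a clause of its own. The program has length*
$$O\big((m+m')(\ell+b\log(md)+d^3)\big).$$

*Proof.* We describe the records, the declarations and the constraints in turn.

**Records.** Number the values with $\lceil\log d\rceil$ bits and the variables with $\lceil\log m\rceil$ bits. Let $\hat x$ and $\hat v$ be these numbers with each $0$ replaced by ${-}{-}$ and each $1$ by ${-}{+}$. Put
$$\mathit{val}(x)={+}{+}\hat x,\qquad \mathit{name}(v)=\hat v{-}.$$
The *record* of $v$ with value $x$ is $\mathit{val}(x)\mathit{name}(v)$. All records have the same length $t=O(\log(md))$. In a sequence of records surrounded by minus signs, the factor ${+}{+}$ occurs only at the beginning of a record.

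For a string of signs, let $W(\sigma_1\cdots\sigma_h)$ be the instruction string $\sigma_10\,\sigma_20\cdots\sigma_h0$. It assigns the signs to successive positions.

**Declarations.** For a branch $z=z_1\cdots z_\ell$ put
$$\mathit{go}(z)=\ \uparrow W(-^d)\;{+}z_1\cdots{+}z_\ell\;W(-^d).$$
For $i\ge-d$, call the position $0^dz0^{d+i}$ *square $i$* of branch $z$. Then $\mathit{go}(z)$ ends at square 0. The signs that it assigns depend only on the depth, so these instruction strings never conflict with each other.

The program begins with the following clauses, for each $z\in Z$:
$$\mathit{go}(z)\ \prod_{j=0}^{b-1}\Big(\big[\,W(\mathit{val}(x)):0\le x<d\,\big]\ W(\mathit{name}(z,j))\Big)\ W(-^d).$$
Here the product is concatenation, and the bracket has one alternative for each $x$. Every selection of values $x_v$ in the declarations is free of conflicts. Afterwards:

- (a) the positions $0^i$ with $i<d$ have the sign $-$;
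- (b) the positions $0^ds$ with $s\in B_k$ and $|s|<\ell$ have the sign $+$;
- (c) on each branch, the squares $-d,\dots,bt+d-1$ hold $d$ minus signs, the $b$ records of that branch, and $d$ more minus signs.

**Constraints.** For each constraint $(u,v,R)$, with $u=(z,i)$ and $v=(z',j)$, we append three groups of clauses:
$$\mathit{go}(z)\ 0^{it}\ \big[\,W(\mathit{val}(x))\uparrow0^y:(x,y)\in R\,\big]\tag{1}$$
$$[\,0\mid{+}1\,]^{d+\ell}\tag{2}$$
$$0^{jt}\ \big[\,0^{d-y'}\,W(\mathit{val}(y')):0\le y'<d\,\big]\ W(\mathit{name}(v)).\tag{3}$$

Consider any run. Group (1) compares $\mathit{val}(x)$ with the record of $u$, so $x=x_u$. It leaves the cursor at $0^y$. This is the head start.

Group (2) makes exactly $d+\ell$ moves, and can make a 1-move only from a position with the sign $+$. By (a), the first $d-y$ moves lead to $0^d$. The next $\ell$ moves spell some branch $z''\in Z$. By (c), the last $y$ moves are 0-moves. So the cursor ends at square $y-d$ of $z''$. By (b), each branch can be reached in this manner, by exactly one selection.

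Group (3) writes the record of $v$ with value $y'$ on branch $z''$, starting at square $jt+y-y'$. We have
$$-d<jt+y-y'\le(b-1)t+d-1,$$
so this square and the next already have signs by (c). Both must be $+$. Hence a declared record begins here, and it must equal the record being written.

The name of $v$ occurs in only one declared record, which starts at square $jt$ of $z'$. Therefore $z''=z'$ and $y=y'=x_v$. It follows that $(x_u,x_v)\in R$, and that all selections in the three groups are determined.

Conversely, let $(x_u,x_v)\in R$. Select this pair in (1), the branch $z'$ in (2), and $y'=x_v$ in (3). Then the cursor stays in $B_k$, and every sign assigned repeats a sign from the declarations.

**Length.** The bracket in (1) has at most $d^2$ alternatives of length $O(d)$. So a constraint takes $O(\ell+bt+d^3)$ symbols. The declarations take $O(\ell+t+d^2)$ symbols per variable. ∎

With $\ell=1$ and $d=3$, the lemma reduces graph 3-colourability to recognition for $G_{P,1}$. So each of these grammars is NP-hard, like Trautwein's. To obtain large forests we let $d$ grow.

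**Lemma 4.4.** $F_{G_{P,1}}(n)\ge2^{\Omega(E(n))}$ *for all large $n$.*

*Proof.* For large $\ell$ put $q=\lfloor\ell^{1/9}\rfloor$ and $d=q^3$, so that $d^3\le\ell$. Choose $b$ as follows.

- If $k=\infty$, put $b=1$. Then $m=2^\ell$.
- If $k<\infty$, put $b=\lceil\ell/\log\ell\rceil$. Since $|Z|=\Theta(\ell^{k-1})$, we have $m=\Theta(\ell^k/\log\ell)$.

In both cases $b\log(md)=O(\ell)$.

Place a graph from Fact 2.1 on the variables, leaving one variable out if $m$ is odd. Read a value as a triple of labels from a set of size $q$, one label for each incident edge. For each edge, add the constraint that its two ends give it the same label. Lemma 4.3 yields a program of length at most $Cm\ell$, for a constant $C$. By Lemma 4.2, its forests have size at least
$$q^{\Omega(m)}=2^{\Omega(m\log\ell)}.$$

Given $n$, take the largest $\ell$ with $Cm\ell\le n$. Increasing $\ell$ by one changes $m\ell$ by a bounded factor, so $m\ell=\Theta(n)$.

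If $k=\infty$, then $\ell=\Theta(\log n)$, and $m\log\ell=\Theta(n\log\log n/\log n)$. If $k<\infty$, then $\ell^{k+1}=\Theta(n\log n)$, and $m\log\ell=\Theta(\ell^k)=\Theta((n\log n)^{k/(k+1)})$. ∎

### 4.5 A second cursor

Two cursors can make many comparisons in one descent, provided that both only move forward. The maps of Fact 2.2 have exactly this property.

**Lemma 4.5.** *If $c\ge2$, then $F_{G_{P,c}}(n)\ge2^{\Omega(n)}$ for all large $n$.*

*Proof.* We use only positions in $0^*$, which is contained in every $B_k$. Take the maps of Fact 2.2, and let $H$ have an edge $(i,a)$ between $a$ and $\psi_i(a)$ whenever $\psi_i(a)$ is defined. Every set of between $N/3$ and $2N/3$ vertices is left by at least $\gamma N/3$ edges. To see this, apply Fact 2.2 to the smaller of the set and its complement.

Vertex $a$ owns the $2\Delta$ positions $0^{2\Delta a+j}$ with $0\le j<2\Delta$. The edge $(i,a)$ has two *ports*, namely
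$$0^{2\Delta a+i}\quad\text{and}\quad0^{2\Delta\psi_i(a)+\Delta+i}.$$
The maps are injective, so all ports are different.

The program begins with one clause for each vertex, in increasing order. This clause has an alternative for each labelling of the incident edges with signs. Using cursor 1, the alternative writes the labels on the ports of the vertex, and $-$ on its other positions. These clauses have bounded length.

Then comes one pass for each $i$. The pass resets both cursors and treats the edges $(i,a)$ in increasing order of $a$. It advances cursor 1 to the first port and cursor 2 to the second, and has the clause $[+_1+_2\mid-_1-_2]$. Since $\psi_i$ is increasing, no cursor has to move backward. Each pass therefore has length $O(N)$, and so does the whole program.

A selection in the vertex clauses extends to a run exactly when the two ports of each edge have the same sign. Lemma 4.2 with $q=2$ gives the bound $2^{\gamma N/3}$. ∎

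It remains to treat tables. Let $G'$ be $G_{P,c}$ with the terminal of each rule replaced by the name of that rule. It has $c$ cursors and stays in $P$, and its sentences are the parses of $G_{P,c}$.

Take a table of $G'$ for length $|w|$. Delete every production that contains a leaf $(i,\rho)$ for which the original terminal of $\rho$ is not $w_i$. What remains is a forest for $w$. Hence $T_{G'}(n)\ge F_{G_{P,c}}(n)$, and part 1 of Theorem 3.5 is proved.

## 5 Matching upper bounds

For $c\ge2$, part 2 of the theorem follows by listing the $2^{O(n)}$ rule sequences and checking each of them. For one cursor we can do better. We guess the top of the store. Few descents are long enough to leave it, and we parse these together, one position of the store at a time.

The items below are tuples of spans, as in the parsing of multiple context-free grammars (Seki, Matsumura, Fujii and Kasami 1991). Treating the store as a guessed tree that is visited repeatedly is familiar from checking tree automata (Engelfriet, Rozenberg and Slutzki 1980).

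**Lemma 5.1.** *Let $G$ be a one-cursor grammar that stays in $P$, and let $2\le r\le n$. A forest for a string of length $n$, or a table for length $n$, can be built in time*
$$2^{O(g_P(r)+(n\log r)/r)}.$$

*Proof.* We first treat a forest for a string $w$. We may assume that there is at least one constant.

**The backbone graph.** Take a vertex $(i,A)$ for each nonterminal $A$ and each $0\le i<n$, and an end vertex. For a rule $\rho:A\to w_iB$ with $i<n$, join $(i-1,A)$ to $(i,B)$ by a new chain of edges. For a rule $\rho:A\to w_n$, join $(n-1,A)$ to the end vertex in the same way.

The first edge of a chain carries the leaf $(i,\rho)$. The next edges carry the tests of $\rho$, one each. Then follows the reset, or the move with one attribute per edge. Blank edges make all chains equally long.

Add a source with a reset edge to $(0,S)$, where $S$ is the start symbol. Add a sink with a reset edge from the end vertex. The graph is layered, and its source-to-sink paths are the backbone derivations of $w$. Let $M=O(n)$ bound its numbers of vertices and edges.

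**The top of the store.** Let $Q$ be the set of paths in $P$ of length at most $r$. Fix a map $\beta$ from $Q$ to the constants. We build a forest for the parses whose tests on $Q$ agree with $\beta$, and take the union over the $2^{O(g_P(r))}$ maps. By Fact 3.2, every parse agrees with some $\beta$. Edges with a root test other than $\beta(\epsilon)$ are deleted.

A *segment* of a source-to-sink path is the part between two consecutive reset edges. It is *deep* if the cursor leaves $Q$ in it. Since the cursor stays in $P$, a deep segment has more than $r$ move edges. So a path has at most $M/r$ deep segments.

For vertices $a,b$ and a constant $\alpha$ we use two kinds of auxiliary nodes.

- $\mathit{Gap}(a,b)$ denotes the paths from $a$ to $b$ that begin and end with a reset edge, possibly the same edge, and in between keep the cursor in $Q$ and agree with $\beta$.
- $\mathit{Stay}_\alpha(a,b)$ denotes the paths from $a$ to $b$, possibly empty, that have no move or reset edges and whose cursor tests all assign $\alpha$.

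Both are sets of paths in graphs of size $O(Mg_P(r))$, so they have forests of that size.

**Tasks.** A *task* is a set $\Gamma$ of at most $M/r$ pairs $(a,b)$ of vertices, with $a$ in no later layer than $b$, whose closed intervals of layers are disjoint. An $M$-element set has at most
$$K=(\mathrm e r)^{M/r}=2^{O((n\log r)/r)}$$
subsets of size at most $M/r$. A task is determined by its sets of left and right ends, so there are at most $K^2$ tasks.

For each task $\Gamma$ and each $p\in Q\cup\{*\}$ we introduce a node $\langle p,\Gamma\rangle$. It is to denote all choices of one reset-free path from $a$ to $b$ for every $(a,b)\in\Gamma$, subject to two conditions:

1. If all paths start with the cursor at one common position, their cursor tests do not conflict.
2. If $p\in Q$ and that position is $p$, their tests on $Q$ agree with $\beta$.

A production for $\langle p,\Gamma\rangle$ is obtained as follows. Choose a constant $\alpha$, which must be $\beta(p)$ if $p\in Q$. For each $(a,b)\in\Gamma$ do one of two things:

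- put $\mathit{Stay}_\alpha(a,b)$ on the right-hand side; or
- choose a move edge $(a',a'')$ within the interval of the pair, put $\mathit{Stay}_\alpha(a,a')$ on the right-hand side, and put $(a'',b)$ into a set $\Gamma_f$, where $f$ is the attribute of the edge.

Finally add $\langle pf,\Gamma_f\rangle$ for each nonempty $\Gamma_f$. Here $pf$ stands for $*$ if $p=*$ or $pf\notin Q$. A production is determined by $\alpha$ and a set of at most $M/r$ edges, so each node has $O(K)$ productions.

These productions give the intended denotation, by induction on the total length of the intervals. Indeed, split each path at its first move, if it has one. The tests before that move all concern the starting position, so they are compatible exactly when one constant $\alpha$ serves for all of them.

After a first move along $f$, a path remains in the subtree below $f$, because it has no reset. It can therefore conflict only with paths that have the same first move, and these are handled by $\langle pf,\Gamma_f\rangle$. Since $Q$ is prefix-closed, a path that has left $Q$ does not return to it.

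**The root.** For each task $\Gamma=\{(a_1,b_1),\dots,(a_h,b_h)\}$, listed in the order of the layers, add the production
$$\mathit{root}\to\mathit{Gap}(\mathit{source},a_1)\,\mathit{Gap}(b_1,a_2)\cdots\mathit{Gap}(b_h,\mathit{sink})\,\langle\epsilon,\Gamma\rangle.$$
For the empty task, the right-hand side is $\mathit{Gap}(\mathit{source},\mathit{sink})$.

Any derivation from this root assembles a source-to-sink path. Its tests on $Q$ agree with $\beta$. Its other tests all come from $\langle\epsilon,\Gamma\rangle$, and do not conflict. Hence the path is a parse. Conversely, a parse that agrees with $\beta$ is derived by taking for $\Gamma$ the ends of its deep segments.

The construction takes time polynomial in $n$, $K$ and $2^{g_P(r)}$. Since $(n\log r)/r\ge\frac12\log n$, this is within the stated bound.

For a table, admit every rule of the appropriate form at each place $i$, whatever its terminal $a$, and use the leaf $(i,a)$. The rest of the proof is unchanged. ∎

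If $k$ is finite, choose $r=\lceil(n\log n)^{1/(k+1)}\rceil$. Both terms in the exponent are then $O((n\log n)^{k/(k+1)})$.

If $k=\infty$, choose $r=\lfloor\delta\log n\rfloor$, with $\delta>0$ so small that $g_P(r)=O(\sqrt n)$. The exponent is then $O(n\log\log n/\log n)$.

Finally, $w\in L(G)$ exactly when the root of its forest derives something, which can be decided in time polynomial in the size of the forest. This completes the proof of Theorem 3.5.

## 6 Conclusions

We have determined, up to a constant factor in the exponent, the worst-case size of forests and recognition tables for cursor grammars. Satisfiability is not the worst that Trautwein's rule format can do to a packing parser. The exponent $n/\log n$ can be raised by a factor $\log\log n$, and no further. Restricting the shape of the store gives a strict hierarchy of smaller exponents. A second cursor raises every one of them to $n$.

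The lower bounds concern forests and tables only. They do not show that the recognition times of Theorem 3.5 are optimal among all algorithms; such a result would separate P from NP.

All grammars in Table 1 have regular backbones and use the same feature theory. Their different costs come from the way in which the rules pass on values. This gives quantitative and unconditional support to Trautwein's view that a unification grammar has to be analysed as a whole.
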